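# Classification Under Unknown Human Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

The best classifier to pair with a human expert depends on where the expert errs and on how many samples can be outsourced. We ask how many classifiers must be trained in advance so that, for every expert and every automation level, one of them is nearly optimal. Let $R$ be the squared radius of the features divided by the regularization parameter, and allow an excess loss of $\delta$ per outsourced sample. For support vector machines, the answer is $\exp(\Theta(R/\delta))$ for small $\delta$ and $\exp(\Theta(R\log(e\delta)/\delta^2))$ for larger $\delta$, up to order $\sqrt R$, where one classifier starts to suffice. These bounds do not depend on the number of samples, the dimension or the overlap between classes. The upper bound is algorithmic and extends to general convex Lipschitz losses, and the lower bound is unconditional. Moreover, under the Gap Exponential Time Hypothesis, the same exponent governs the time needed to serve one known expert. For support vector machines without offset, our results raise the known approximation factor from $O(R^{-2})$ to any constant below one, at an optimal cost in the exponent.

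## 1 Introduction

A classifier that shares its workload with a human expert does not have to be accurate everywhere, and it can be trained accordingly. De et al. [1] formalized this for support vector machines (SVMs): outsource at most $n$ training samples, pay the expert's error on them, and fit the SVM to the rest. They wrote the saving over full automation as a difference $g-c$ and showed that the distorted greedy algorithm [2] secures a fraction of $g$.

Such a solution is tied to one expert and one budget, and [1] leaves adaptation to particular humans for future work. Yet a diagnostic model may be shipped to many hospitals, each with its own specialists and its own capacity. Could one train a fixed *portfolio* of classifiers, without any human data, from which every hospital can pick a nearly optimal member? There are $2^N$ ways to outsource part of $N$ samples, and the classifiers live in a space of unbounded dimension. It is therefore unclear whether the size of a portfolio can be bounded independently of the data.

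We show that it can, and we determine the optimal size up to a constant factor in the exponent. We first construct portfolios for all regularized convex Lipschitz losses. Then, we prove a matching lower bound for linear SVMs. Finally, we show that an algorithm that is told the expert and the budget still needs time with the same exponent, assuming the Gap Exponential Time Hypothesis (Gap-ETH). In the worst case, preparing for all experts is thus about as cheap as optimizing for one.

**Further related work.** Learning under human assistance has also been studied for regression [4] and for differentiable models [5]. We know of no approximation guarantee for the SVM problem stronger than that of [1]. Hardness is known for the unregularized squared loss [1], for deferral with halfspaces under the 0-1 loss [6] and for the ramp loss [7], without tight trade-offs between time and accuracy. Adaptation to unseen experts has been approached empirically [8, 9]. The term portfolio has been used for small sets of models that together fit heterogeneous data [10].

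Our algorithm is closest to the enumeration methods for agnostic learning of halfspaces with margin $\gamma$ [11, 12]. In particular, Diakonikolas et al. [12] obtain exponents $\tilde O(1/(\epsilon\gamma^2))$ for additive error $\epsilon$ and $\tilde O(1/(A\gamma)^2)$ for approximation ratio $A$. These have the same shape as our two regimes. However, their lists serve a single objective, and their second exponent has no matching lower bound there.

Our work also relates to list-decodable learning. For convex losses, Charikar et al. [13] give short lists whose error does not vanish. Chen et al. [14] trade list size for accuracy when estimating a Gaussian mean. Gunn [15] sketches the effect of a small number of deletions on a stable learning algorithm. In contrast, a portfolio must handle all subsets at once, for nonsmooth losses, with an error that vanishes with the size of the subset.

## 2 Problem Formulation

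This section recalls the problem of [1] and defines two kinds of portfolios. It then shows that one of them cannot be small without further assumptions.

Let $V$ index $N$ samples $(x_i,y_i)$ with $y_i\in\{-1,1\}$. The loss of a classifier $\theta=(w,b)$ on sample $i$ is
$$\ell_i(\theta)=\lambda\|w\|^2+f_i(\theta),\qquad f_i(\theta)=[1-y_i(w^\top\Phi(x_i)+b)]_+ .$$
For SVMs without offset, the term $b$ is dropped. Throughout, $R\ge32$ is an upper bound on $\max_i\|\Phi(x_i)\|^2/\lambda$, and we rescale $w$ and $\Phi$ so that $\lambda=1$. For $T\subseteq V$, let $L_T=\sum_{i\in T}\ell_i$, $\bar L_T=L_T/N$ and $F(T)=\min_\theta L_T(\theta)$. We write $\theta^*(T)$ for a minimizer.

An expert is a vector of errors $c_i\ge0$, and $c(S)=\sum_{i\in S}c_i$. If the set $S$ is outsourced, the machine loss saved by $\theta$, and by the best classifier, are
$$g_\theta(S)=F(V)-L_{V\setminus S}(\theta),\qquad g(S)=\max_\theta g_\theta(S)=F(V)-F(V\setminus S).$$
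Classification under human assistance is the problem
$$\underset{S,\theta}{\text{maximize}}\quad g_\theta(S)-c(S)\qquad\text{subject to}\quad |S|\le n. \tag{1}$$

We call a finite set $P$ of classifiers a **$\delta$-portfolio** if
$$\max_{\theta\in P}g_\theta(S)\ \ge\ g(S)-\delta|S|\qquad\text{for all }S\subseteq V. \tag{2}$$
We call it **$\alpha$-competitive** if Eq. 2 holds with $\alpha g(S)$ on the right. Neither notion involves $c$ or $n$.

Once $c$ and $n$ are revealed, no training is needed. For each $\theta\in P$, the best set consists of the at most $n$ samples with the largest positive values of $\ell_i(\theta)-c_i$. For a $\delta$-portfolio, the best resulting pair $(\hat S,\hat\theta)$ satisfies
$$g_{\hat\theta}(\hat S)-c(\hat S)\ \ge\ \max_{|S|\le n}\{g(S)-c(S)-\delta|S|\}. \tag{3}$$
In words, it does as well as exact joint optimization would with an expert whose errors are larger by $\delta$. For an $\alpha$-competitive portfolio, the pair satisfies
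$$g_{\hat\theta}(\hat S)-c(\hat S)\ \ge\ \max_{|S|\le n}\{\alpha g(S)-c(S)\}, \tag{4}$$
which is the form of the guarantee in [1]. Every $S$ must be included in Eq. 2, because an expert may be perfect on $S$ and very poor elsewhere.

For SVMs with offset, [1] obtains Eq. 4 only under conditions on the data and on the budget. The next theorem shows that no method can dispense with all such conditions (proven in Appendix A).

**Theorem 1.** *Consider linear SVMs with offset and $R=32$.*

*(i) There are arbitrarily large training sets on which, for every $\alpha>0$, each $\alpha$-competitive portfolio has $2^{\Omega(N)}$ members.*

*(ii) It is NP-hard to decide whether the optimum of Eq. 1 is positive. It is also NP-hard to attain Eq. 4 with any $\alpha>0$.*

We therefore take $\delta$-portfolios as the basic object and derive competitive portfolios from them.

## 3 Portfolios with Approximation Guarantees for Convex Classifiers

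Here we construct $\delta$-portfolios whose size depends only on $R$ and $\delta$, through the exponent
$$\Psi(R,\delta)=\begin{cases}R/\delta&\text{if }\delta\le1,\\ R\log(e\delta)/\delta^2&\text{if }\delta\ge1.\end{cases}$$

**Size of a portfolio.** The construction uses only two properties of the losses.

- (A1) Each $f_i$ is convex and non-negative, $f_i(0)\le1$, and $|f_i(w,b)-f_i(w',b')|\le\sqrt R\,\|w-w'\|+|b-b'|$.
- (A2) Each $L_T$ has a minimizer with $|b|\le B:=1+\sqrt R$.

SVMs satisfy both, with any kernel and with or without offset (Fact 7). Without offset, (A2) is automatic, so logistic regression and multiclass SVMs are covered as well, with $\sqrt R$ a bound on the Lipschitz constant. Our main upper bound is the following (proven in Appendix B).

**Theorem 2.** *Assume (A1) and (A2). If $\delta\ge3\sqrt R$, then $\{\theta^*(V)\}$ is a $\delta$-portfolio. If $0<\delta\le3\sqrt R$, then Algorithm 1 returns $\exp(O(\Psi(R,\delta)))$ classifiers, which form a $\delta$-portfolio with probability at least $0.9$. For SVMs, its running time is $\exp(O(\Psi(R,\delta)))$ times a polynomial in the input size.*

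**Portfolio algorithm.** Fix an offset $b$, numbers $\mu>0$ and $\beta\in\{0,1\}$, samples $i_1,\dots,i_k$ and bits $a_1,\dots,a_k$. The bit $a_t$ is a guess of whether $i_t$ will be outsourced. Starting from $u_1=0$, with step sizes $\eta_t=2/(\mu t)$, let
$$w_t=\arg\min_{\|w\|\le1}\Big\{\eta_t\beta\,\bar L_V(w,b)+\tfrac12\|w-u_t\|^2\Big\},\qquad u_{t+1}=w_t-\eta_t(1-a_t-\beta)\,v_{t,i_t}. \tag{5}$$
The vectors $v_{t,i}\in\partial_w\ell_i(w_t,b)$ are subgradients that certify the optimality of $w_t$, meaning that
$$\Big\langle w_t-u_t+\frac{\eta_t\beta}{N}\sum_{i\in V}v_{t,i},\ w-w_t\Big\rangle\ge0\qquad\text{for all }\|w\|\le1. \tag{6}$$
They exist by the sum rule for subdifferentials, and they are chosen by a fixed rule before $i_t$ is used.

> **Algorithm 1: Portfolio construction**
>
> Set $G=3\sqrt R$, $k=\lceil1000G^2/\delta\rceil$ and $\varepsilon=\delta^2/(4G^2)$.
>
> 1. Split $[-B,B]$ into $\lceil4B/\delta\rceil$ closed intervals $I$ of length at most $\delta/2$. For each $I$, let $\theta_I$ minimize $L_V$ over $\|w\|\le1$ and $b\in I$. Initialize $P$ with $0$, $\theta^*(V)$ and all $\theta_I$.
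> 2. Repeat the following $M$ times, with $M$ as in Lemma 9.
>    - Draw $i_1,\dots,i_k$ independently and uniformly from $V$.
>    - Enumerate all $b$ in an $\varepsilon$-grid of $[-B,B]$, all $\mu\in\{1/2,1/4,\dots\}$ with $\mu\ge\delta/(2+2\delta)$, and all $a\in\{0,1\}^k$ with at most $4k/\delta$ ones.
>    - For each choice, run Eq. 5 with $\beta=1$ if $\mu=1/2$ and $\beta=0$ otherwise. Add $(w_1,b),\dots,(w_k,b)$ to $P$.
> 3. Return $P$.

**Proof sketch.** To train on $V\setminus S$, a stochastic gradient method only needs to know which of $k$ random samples lie in $S$. These bits can be enumerated, much as labels are in [16]. Two obstacles remain.

First, the tolerance $\delta|S|$ shrinks with $|S|$. We therefore handle $L_V$ exactly and sample only the correction $-L_S$, in the spirit of control variates [17]. The variance is then proportional to $|S|$.

Second, one draw serves a given $S$ only with constant probability. A union bound over all $S$, as in Newman's theorem [18], would need on the order of $N$ draws. Lemma 9 removes this dependence by double sampling [19].

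**Competitive portfolios.** Theorem 2 gives Eq. 4 as soon as the classifier for full automation has a positive loss on every sample.

**Corollary 3.** *Suppose that $\ell_i(\theta^*(V))\ge\tau>0$ for all $i$. Then every $\delta$-portfolio that contains $\theta^*(V)$ is $\alpha$-competitive with $\alpha=\tau/(\tau+\delta)$. For SVMs without offset, one can take $\tau=1/R$, and hence $\alpha=1/(1+\delta R)$.*

*Proof.* We have $g_{\theta^*(V)}(S)=L_S(\theta^*(V))\ge\tau|S|$. The best member of the portfolio therefore saves at least $(1-\alpha)\tau|S|+\alpha(g(S)-\delta|S|)=\alpha g(S)$. Without offset, $\ell_i\ge\min_{s\ge0}\{s^2+[1-\sqrt R s]_+\}=1/R$. ∎

For comparison, the factor proved in [1] is at most $2/R^2$ without offset. With offset, it is at most $\|w^*(V)\|^2/N$ and requires a restricted budget. Corollary 3 gives any $\alpha<1$, for all experts and budgets at once. With offset, it applies with $\tau=\|w^*(V)\|^2$ whenever $w^*(V)\neq0$.

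**Unseen samples.** Since the construction does not depend on $N$, it also applies to the data distribution (proven in Appendix B).

**Corollary 4.** *Consider SVMs, a distribution $p(x,y)$ with $\|\Phi(x)\|^2\le R$, and $\delta\le1$. From $\mathrm{poly}(R/\delta)$ independent samples, one can compute a set $P$ of $\exp(O(R/\delta))$ classifiers such that, with probability at least $0.9$, every measurable set $T$ satisfies*
$$\min_{\theta\in P}\mathbb E\big[\ell(\theta;x,y)\mathbf 1_T(x,y)\big]\le\min_\theta\mathbb E\big[\ell(\theta;x,y)\mathbf 1_T(x,y)\big]+\delta.$$

Here $T$ is the region that a triage policy leaves to the machine. It may be arbitrarily complex, and it may be chosen after seeing $P$.

## 4 Matching Lower Bounds for Support Vector Machines

The exponent $\Psi$ is optimal both for the number of classifiers and for the running time.

**Number of classifiers.** The first bound needs no complexity assumption (proven in Appendix C).

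**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for all $R\ge32$ and $0<\delta\le\sqrt R/C_0$. For linear SVMs, with or without offset, there is a training set on which every $\delta$-portfolio has $\exp(\Omega(\Psi(R,\delta)))$ members. Without offset, the same holds for $\alpha$-competitive portfolios with $\alpha=1/(1+\delta R)$.*

For SVMs without offset, large $R$ and a suitable constant $C$, Theorems 2 and 5 and Corollary 3 give the following trade-off.

| Fraction $\alpha$ of the saving | Logarithm of the worst-case number of classifiers |
|---|---|
| $\alpha\le1/(1+3R^{3/2})$ | $0$ |
| $CR^{-3/2}\le\alpha\le1/R$ | $\Theta\big(\alpha^2R^3\log\frac{e}{\alpha R}\big)$ |
| $1/R\le\alpha<1$ | $\Theta\big(\alpha R^2/(1-\alpha)\big)$ |

**Running time for a known expert.** In Gap-3SAT with constants $D\in\mathbb N$ and rational $\epsilon_0\in(0,1]$, the input is a 3-CNF formula on $\nu$ variables, each of which occurs in at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon_0\nu$ clauses. For suitable constants, this is NP-hard by the PCP theorem (see [21]). Gap-ETH [22, 23] asserts that, for suitable constants, no randomized algorithm solves it in time $2^{o(\nu)}$. Bounding the number of occurrences entails no loss of generality [24]. We obtain the following result (proven in Appendix D).

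**Theorem 6.** *Consider linear SVMs and algorithms that are given $c$ and $n$.*

*(i) Let $(R_j,\delta_j)_{j\ge1}$ be rational parameters, computable in time $\mathrm{poly}(j)$, with $\Psi(R_j,\delta_j)=\Theta(j)$ and $\log R_j=o(j)$. Under Gap-ETH, no randomized algorithm attains Eq. 3 for these parameters in time $\exp(o(\Psi))$ times a polynomial in the input size. This holds both with and without offset. Without offset, it also holds for Eq. 4 with $\alpha=1/(1+\delta R)$.*

*(ii) Without offset, for every fixed $\epsilon\in(0,1/2)$, it is NP-hard to attain Eq. 4 with $\alpha=R^{-3/2+\epsilon}$.*

Part (i) covers, for example, any fixed $R$ with $\delta\to0$, and $\delta=\Theta(R^a)$ for any fixed $a<1/2$. Part (ii) shows that the best factor achievable in polynomial time is $R^{-3/2+o(1)}$, unless P = NP. By the first row of the table, this factor is already achieved by training for full automation and then ranking samples by machine loss minus human error, as in the triage rule of [3].

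**Proof sketch.** All our lower bounds use one construction. Extra samples pin the offset at $1$, after which each positive sample acts as an exact penalty for a linear inequality. The negative samples reward movement in one direction, but the penalties block it unless the outsourced samples nearly solve a covering problem. A covering problem with many distant solutions gives Theorem 5, and one that encodes a formula gives Theorem 6.

## 5 Conclusions

A number of classifiers that is independent of the dataset suffices for all experts and all automation levels. For SVMs, we have determined its logarithm up to a constant factor, and we have shown that under Gap-ETH the same exponent is the cost of serving a single expert.

These are worst-case results. The constants in Algorithm 1 are far too large for direct use, and we have run no experiments. It remains open how small a portfolio can be on real data. Our hard instances also use experts whose errors vary across samples, so smaller portfolios may exist for experts with uniform errors.

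## Appendix A: Proof of Theorem 1

With offset, the quantity $\tau_0$ in Lemmas 10–12 is zero, while $\Gamma>0$ for every $n$.

(i) Apply Lemma 11 with $m=16$. It gives $N\le448n$ samples and at least $4^n$ sets with $g(S)>0$, and no classifier has $g_\theta(S)>0$ for two of these sets.

(ii) Apply Lemma 12 with a sufficiently large constant $h$, so that the instance has polynomial size. If the formula is satisfiable, some feasible $S$ has $c(S)=0$ and $g(S)>0$. The optimum and the right side of Eq. 4 are then both positive. Otherwise, the optimum is zero. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 4

If $\delta\ge G=3\sqrt R$, then $g(S)\le\delta|S|$ by Fact 7(c), while $g_{\theta^*(V)}(S)\ge0$. This proves the first claim. From now on, assume $\delta\le G$.

**Correctness.** Fix $S$ and let $T=V\setminus S$, $p=|S|/N$ and $q=1-p$. Let $\theta^*=(w^*,b^*)$ minimize $L_T$ in the set $\mathcal K$ of Fact 7. Eq. 2 asks for $\theta\in P$ with $\bar L_T(\theta)\le\bar L_T(\theta^*)+\delta p$.

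*Case (a): $q\le\delta p$.* The classifier $0$ works, because $\bar L_T(0)\le q$.

*Case (b): $p\le\delta/G^2$.* Take an interval $I$ that contains $b^*$, and let $\Delta=\|w_I-w^*\|$. The function $\bar L_V-\|w\|^2$ is convex, and $\theta_I$ minimizes $\bar L_V$ over a convex set that contains $\theta^*$. Hence $\bar L_V(\theta_I)\le\bar L_V(\theta^*)-\Delta^2$. The Lipschitz bounds give $\bar L_S(\theta_I)\ge\bar L_S(\theta^*)-p(G\Delta+\delta/2)$. Subtracting,
$$\bar L_T(\theta_I)-\bar L_T(\theta^*)\le pG\Delta-\Delta^2+\frac{\delta p}{2}\le\frac{p^2G^2}{4}+\frac{\delta p}{2}\le\frac34\delta p.$$

*Case (c): all other sets.* Here $\delta/G^2<p<1/(1+\delta)$, and so $\varepsilon\le\delta p/4$ and $\delta/(1+\delta)<q<1$. The algorithm tries some $b$ within $\varepsilon$ of $b^*$, together with the power of two that satisfies $\mu\le q<2\mu$.

We claim that the quantity $\rho$ of Lemma 8 is at most $4p\mu$. If $\mu=1/2$, then $\rho=p=2p\mu$. Otherwise $p>1/2$, and $\rho=q<2\mu<4p\mu$. We also have $kpG^2\ge k\delta\ge1$. For the bits $a_t=\mathbf 1[i_t\in S]$, the bound of Lemma 8 is therefore at most
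$$\frac1{k^2}+\frac{80pG^2}{k}\le\frac{81pG^2}{k}\le0.081\,\delta p<\frac{\delta p}{8}.$$
By Markov's inequality, the best iterate has excess loss above $\delta p/2$ with probability at most $1/4$. The expected number of ones in $a$ is $kp<k/\delta$, so this string is omitted from the enumeration with probability at most $1/4$.

Thus, with probability at least $1/2$, one repetition of step 2 produces a classifier with $\bar L_T\le\bar L_T(\theta^*)+\varepsilon+\delta p/2$. By Lemma 9, with probability at least $0.9$, all sets in case (c) simultaneously satisfy
$$\min_{\theta\in P}\bar L_T(\theta)\le\bar L_T(\theta^*)+2\varepsilon+\delta p/2\le\bar L_T(\theta^*)+\delta p.$$

**Size.** Let $X=R/\min\{\delta,1\}$. Then $\log X=O(\Psi)$. This is clear for $\delta\le1$. For $\delta\ge1$, it follows because $\Psi$ decreases in $\delta$ and $\Psi(R,3\sqrt R)\ge(\log R)/18$.

There are at most $2^k$ strings $a$, and at most $(e\delta/4)^{4k/\delta}$ if $\delta>4$. Since $k=O(R/\delta)$, their number is $\exp(O(\Psi))$ in both cases. The numbers of intervals, offsets, values of $\mu$, iterates and repetitions are all polynomial in $X$. Hence $|P|\le\exp(O(\Psi))$.

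**Running time.** For SVMs, $\theta^*(V)$ solves a convex quadratic program. All other programs need only inverse polynomial accuracy, thanks to the slack in cases (b) and (c). For $\beta=0$, Eq. 5 is a projection. For $\beta=1$, take nearly optimal dual variables $\pi_i\in[0,1]$ for the hinge losses, let $w_t$ minimize the Lagrangian over the unit ball, and set $v_{t,i}=2w_t-\pi_iy_i\Phi(x_i)$. Then Eq. 6 holds, and Eq. 7 below holds up to the duality gap divided by $\eta_t$. The bound of Lemma 8 increases by at most the largest such error. ∎

**Proof of Corollary 4.** Let $\bar L_T$ denote the expectation in the statement, and let $q=\Pr(T)$. Start from $P=\{0\}$ and run step 2 with fresh samples and with $\beta=0$ throughout. This uses $Mk=\mathrm{poly}(R/\delta)$ samples and never evaluates $\bar L_V$. Since $\delta\le1$, all strings $a$ are enumerated. Fact 7(a,b) and Lemmas 8 and 9 hold, with the same proofs, when averages are replaced by expectations.

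If $q\le\delta$, the classifier $0$ works. Otherwise, some enumerated $\mu$ satisfies $\mu\le q\le2\mu$, and the bound of Lemma 8 is at most $41G^2/k<\delta/8$. Markov's inequality and Lemma 9 then give excess loss at most $2\varepsilon+\delta/2\le\delta$. To ensure measurability, apply Lemma 9 to a countable family of sets that is dense in measure. The conclusion extends to all $T$ because the losses are bounded on $\mathcal K$. ∎

## Appendix C: Proof of Theorem 5

Apply Lemma 11 with
$$m=\max\{16,\lceil80\delta\rceil\},\qquad n=\Big\lfloor\frac{R}{286720\,m\delta}\Big\rfloor.$$
If $C_0$ is large enough, then $n\ge1$. With $\xi=1/8$, we have $\Gamma=\min\{m/16,\ R/(57344\,nm)\}\ge5\delta$.

By Lemma 10(iii), either kind of portfolio must contain, for each set $S$ of Lemma 11, a classifier with $g_\theta(S)>\tau_0n$. These classifiers are all distinct. Since $m=\Theta(1+\delta)$, we conclude that $\log|P|\ge\frac n2\log m=\Omega(\Psi)$. ∎

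## Appendix D: Proof of Theorem 6

Take a formula on $\nu$ variables and parameters $R$ and $\delta$. Let $\xi=\epsilon_0/(8D)$, and let $h\ge2$ be the least integer with $m:=2^h\ge\max\{2Dh,10\delta/\xi\}$. Then $m=\Theta(1+\delta)$ and $Rh/(m\delta)=\Theta(\Psi)$.

Suppose that $h\le\nu$ and $\Psi\ge C_1\nu$ for a large constant $C_1$. Then $n=\lceil\nu/h\rceil$ satisfies
$$n\le\frac{2\nu}{h}\le\frac{\xi^2R}{4480\,m\delta},$$
so the instance of Lemma 12 has $\Gamma\ge5\delta$. If the formula is satisfiable, Lemma 10(iii) shows that either guarantee forces $g_{\hat\theta}(\hat S)-c(\hat S)>\tau_0n$. Otherwise, this value is at most $\tau_0n$. One call to the algorithm, on $O(\nu(1+\delta))$ samples, therefore solves Gap-3SAT.

(i) Take $j=C_2\nu$, with $C_2$ large enough that $\Psi(R_j,\delta_j)\ge C_1\nu$. For large $j$ we have $\delta_j\le3\sqrt{R_j}$, since otherwise $\Psi=O(\log R_j)=o(j)$. Hence $h=o(\nu)$ and the instance has size $2^{o(\nu)}$. The algorithm would solve Gap-3SAT in time $2^{o(\nu)}$.

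(ii) Take $R=\lceil(C_1\nu)^{1/(2\epsilon)}\rceil$ and define $\delta$ by $1/(1+\delta R)=R^{-3/2+\epsilon}$. Then $\delta\le R^{1/2-\epsilon}$, so $\Psi\ge R^{2\epsilon}\ge C_1\nu$ and $h=O(\log\nu)$. The reduction takes polynomial time. ∎

## Appendix E: Lemmas and Facts

**Fact 7.** *SVMs satisfy (A1) and (A2). Under these conditions, let $\mathcal K=\{(w,b):\|w\|\le1,\ |b|\le B\}$ and $G=3\sqrt R$. Then:*

*(a) Every $L_T$ has a minimizer in $\mathcal K$.*

*(b) On $\mathcal K$, we have $0\le\ell_i\le G$, and all subgradients of $\ell_i$ in $w$ have norm at most $G$.*

*(c) For all $S,S'\subseteq V$, we have $g(S\cup S')\le g(S)+G|S'|$.*

*Proof.* For nonempty $T$, any $\theta$ with $L_T(\theta)\le L_T(0)\le|T|$ has $\|w\|\le1$. For such $w$, clipping $b$ to $[-B,B]$ increases no hinge loss. This gives (A2) for SVMs, for which (A1) is immediate, and it also gives (a).

For (b), note that $\ell_i\le2+\sqrt R+B\le G$ and that the subgradients have norm at most $2+\sqrt R$. For (c), evaluate $L_{V\setminus S}$ at a minimizer of $L_{V\setminus(S\cup S')}$ in $\mathcal K$. This yields $F(V\setminus S)\le F(V\setminus(S\cup S'))+G|S'|$. ∎

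**Lemma 8.** *Let $T\subseteq V$, $q=|T|/N$, $0<\mu\le q$ and $|b|\le B$. Let $\rho=q$ if $\beta=0$, and $\rho=1-q$ if $\beta=1$. Run Eq. 5 with independent uniform samples $i_t$ and with $a_t=\mathbf 1[i_t\notin T]$. Then*
$$\mathbb E\min_{t\le k}\bar L_T(w_t,b)-\min_{\|w\|\le1}\bar L_T(w,b)\le\frac1{k^2}+\frac{20\rho G^2}{\mu k}.$$

*Proof.* Let $w^\circ$ attain the second minimum. Write $d_t=w_t-w^\circ$, $e_t=\bar L_T(w_t,b)-\bar L_T(w^\circ,b)\ge0$ and $\bar v_A=\frac1N\sum_{i\in A}v_{t,i}$. By Eq. 6,
$$\|u_t-w^\circ\|^2\ge\|d_t\|^2+2\langle u_t-w_t,d_t\rangle\ge\|d_t\|^2+2\eta_t\beta\langle\bar v_V,d_t\rangle.$$
Given the past, the vector $(1-a_t-\beta)v_{t,i_t}$ has mean $\bar v_T-\beta\bar v_V$ and second moment at most $\rho G^2$. Hence
$$\begin{aligned}\mathbb E_t\|u_{t+1}-w^\circ\|^2&\le\|d_t\|^2-2\eta_t\langle\bar v_T-\beta\bar v_V,d_t\rangle+\eta_t^2\rho G^2\\&\le\|u_t-w^\circ\|^2-2\eta_t\langle\bar v_T,d_t\rangle+\eta_t^2\rho G^2.\end{aligned}$$
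The strong convexity of each $\ell_i$ in $w$, together with $q\ge\mu$, gives
$$\langle\bar v_T,d_t\rangle\ge e_t+\mu\|d_t\|^2. \tag{7}$$
Let $Y_t=\mathbb E\|u_t-w^\circ\|^2$. Eq. 5 also implies $Y_{t+1}\le2\mathbb E\|d_t\|^2+2\eta_t^2\rho G^2$. We use this to eliminate $\mathbb E\|d_t\|^2$. Since $\eta_t\mu=2/t\le2$, we obtain
$$\Big(1+\frac2t\Big)Y_{t+1}\le Y_t-\frac4{\mu t}\,\mathbb E e_t+\frac{20\rho G^2}{\mu^2t^2}.$$
Following the weighting idea of [20], multiply by $t(t+1)$ and sum over $t\le k$. The terms in $Y_t$ telescope and $Y_1\le1$, so
$$\frac4\mu\sum_{t\le k}(t+1)\,\mathbb E e_t\le2+\frac{40k\rho G^2}{\mu^2}.$$
The claim follows from $\sum_{t\le k}(t+1)\ge k^2/2$ and $\mu\le1$. ∎

**Lemma 9.** *Let $Q$ be a random list of at most $J$ classifiers in $\mathcal K$, and let $0<\varepsilon\le1$. Suppose that each set $T$ in a family $\mathcal T$ has a threshold $\zeta_T$ with $\Pr[\min_Q\bar L_T\le\zeta_T]\ge1/2$. Let $P$ be the union of*
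$$M=\lceil C(G/\varepsilon)^2\log(JG/\varepsilon)\rceil$$
*independent copies of $Q$, where $C$ is a large absolute constant. Then, with probability at least $0.9$, we have $\min_P\bar L_T\le\zeta_T+\varepsilon$ for all $T\in\mathcal T$.*

*Proof.* We first bound a covering number. For a fixed set $P'\subseteq\mathcal K$ of at most $2MJ$ classifiers, define
$$d(T,T')=\max_{\theta\in P'}|\bar L_T(\theta)-\bar L_{T'}(\theta)|,\qquad r=\lceil8(G/\varepsilon)^2\log(8MJ)\rceil.$$
Draw $r$ uniform samples $j_1,\dots,j_r$ and estimate $\bar L_T(\theta)$ by $\frac1r\sum_s\mathbf 1[j_s\in T]\,\ell_{j_s}(\theta)$. For each fixed $T$, Hoeffding's inequality shows that, with probability at least $1/2$, the error is at most $\varepsilon/4$ on all of $P'$.

Now take any finite family with pairwise distances above $\varepsilon/2$. Some draw is accurate for at least half of its members. These members have distinct patterns $(\mathbf 1[j_s\in T])_{s\le r}$, since equal patterns give equal estimates. The family thus has at most $2^{r+1}$ members. A maximal such family is an $\varepsilon/2$-net.

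Next, draw $2M$ lists $Q_1,\dots,Q_{2M}$, let $P'$ be their union, and let $\psi_s(T)=\min_{Q_s}\bar L_T$. Suppose that the first $M$ lists fail, so that some $T$ has $\psi_s(T)>\zeta_T+\varepsilon$ for all $s\le M$. With conditional probability at least $1/2$, at least $M/2$ of the other lists have $\psi_s(T)\le\zeta_T$. In that event, let $T'$ be a net point within $\varepsilon/2$ of $T$. The $\lceil M/2\rceil$ lists with the smallest values of $\psi_s(T')$ then all lie in the second half.

The net depends only on the unordered collection of lists. Conditioned on this collection, the order is uniformly random, so for each $T'$ the last event has probability at most $2^{-M/2}$. The failure probability is therefore at most $2^{r+2-M/2}$, which is below $0.1$ for large $C$. ∎

**Lemma 10.** *Let $R\ge32$ and $0<\xi\le1/4$, and let $n\ge1$, $m\ge4$ and $1\le H\le m$ be integers. Let $A_1,\dots,A_{nm}$ be subsets of a set $E$ such that $nH/2\le|E|\le nH$, each $A_j$ has at most $H$ elements, and each element lies in at most $3m$ subsets. For $S\subseteq[nm]$, let $U(S)$ be the number of elements outside $\bigcup_{j\in S}A_j$. Define*
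$$\Gamma=\min\Big\{\frac{\xi m}2,\ \frac{\xi^2R}{896\,nm}\Big\}.$$
*Then, both with and without offset, there is an explicit linear SVM instance with parameter $R$, $V\supseteq[nm]$ and $N\le28nm$, and a number $\tau_0\in[0,4/R]$ that is zero with offset, such that the following hold for $S,S'\subseteq[nm]$.*

*(i) If $U(S\cap S')\ge2\xi nH$, then no $\theta$ has both $g_\theta(S)>\tau_0|S|$ and $g_\theta(S')>\tau_0|S'|$.*

*(ii) If $|S|=n$ and $U(S)=0$, then $g(S)\ge(\tau_0+\Gamma)n$.*

*(iii) If, in the situation of (ii), $\Gamma\ge5\delta>0$, then both $g(S)-\delta n$ and $g(S)/(1+\delta R)$ exceed $\tau_0n$.*

*Proof.* Let $\kappa=\lfloor\sqrt{R/2}\rfloor\ge4$, so that $R/4\le\kappa^2\le R/2$. The weight vector has coordinates $w_0,\dots,w_{nm}$, and we write $z_j=\kappa w_j$. For $e\in E$, let $\Lambda_e=z_0-\sum_{j:e\in A_j}z_j$. Set $s=\lceil m/H\rceil$, so that $m\le Hs\le2m$. The table specifies each feature vector $x$ through the linear form $w^\top x$.

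| Type | Number | Label | $w^\top x$ | Hinge loss at $b=1$ |
|---|---|---|---|---|
| set $j\in[nm]$ | one each | $+1$ | $-z_j$ | $[z_j]_+$ |
| element $e\in E$ | $s$ each | $+1$ | $-\Lambda_e/(Hs)$ | $[\Lambda_e]_+/(Hs)$ |
| reward | $nm$ | $-1$ | $-\xi z_0/m$ | $[2-\xi z_0/m]_+$ |
| positive anchor | $16nm$ | $+1$ | $0$ | $0$ |
| negative anchor | $8nm$ | $-1$ | $0$ | $2$ |

At most $4nm$ samples are not anchors, so $N\le28nm$. All features have norm at most $\kappa$, because $3m+1\le m^2$.

With offset, set $\tau_0=0$. Without offset, append a constant feature $\kappa$ to every sample and let $b$ denote $\kappa$ times its weight. Squared norms remain at most $R$. The only change is an extra term $\tau_0b^2$ in each $\ell_i$, where $\tau_0=1/\kappa^2\le\min\{4/R,1/16\}$.

*The offset is pinned.* Fix $w$ and $S\subseteq[nm]$, and move $b$ away from $1$. The hinge losses of the anchors increase by at least $8nm|b-1|$ in total. The other hinge losses decrease by at most $4nm|b-1|$. The terms $\tau_0b^2$ decrease by at most $2N\tau_0|b-1|\le3.5nm|b-1|$. Thus $L_{V\setminus S}(w,b)\ge L_{V\setminus S}(w,1)$.

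*Uncovered elements block the reward.* Let $\phi_S(w)=L_{V\setminus S}(w,1)-L_{V\setminus S}(0,1)$. From the table,
$$\phi_S(w)=|V\setminus S|\,\|w\|^2+\sum_{j\in[nm]\setminus S}[z_j]_++\frac1H\sum_{e\in E}[\Lambda_e]_+-n\min\{\xi z_0,2m\}.$$
Every element satisfies $[z_0]_+\le[\Lambda_e]_++\sum_{j:e\in A_j}[z_j]_+$. Sum this over the elements that $S\cap S'$ leaves uncovered. Only indices $j\notin S\cap S'$ occur, each at most $H$ times. Each such $[z_j]_+$ appears in $\phi_S$ or in $\phi_{S'}$. Therefore
$$\phi_S(w)+\phi_{S'}(w)\ge\Big(\frac{U(S\cap S')}{H}-2\xi n\Big)[z_0]_+. \tag{8}$$
Since $|E|\ge2\xi nH$, taking $S=S'=\emptyset$ shows that $(0,1)$ minimizes $L_V$. Each set sample has loss $\tau_0$ at this point. Hence
$$g_{(w,b)}(S)\le\tau_0|S|-\phi_S(w),\qquad\text{with equality if }b=1. \tag{9}$$
Eqs. 8 and 9 prove (i).

*A cover releases the reward.* For (ii), let $z=\min\{m,\xi R/(448nm)\}$. Set $z_0=z$ and $z_j=z\,\mathbf 1[j\in S]$. Both sums in $\phi_S$ vanish, and $\|w\|^2=(n+1)z^2/\kappa^2\le8nz^2/R$. Consequently,
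$$\phi_S(w)\le\frac{224\,n^2mz^2}{R}-n\xi z\le-\frac{n\xi z}2=-n\Gamma,$$
and Eq. 9 proves (ii).

Finally, (iii) follows from $\tau_0+4\delta>\tau_0$ and from $\tau_0+5\delta>\tau_0(1+\delta R)$, which holds because $\tau_0R\le4$. ∎

**Lemma 11.** *Let $n\ge1$, $m\ge16$ and $\xi=1/8$. Some instance of Lemma 10 has at least $m^{n/2}$ sets $S$ with $|S|=n$ and $U(S)=0$, such that no $\theta$ has $g_\theta(S)>\tau_0n$ for two of them.*

*Proof.* Take $H=1$, $E=[n]$ and $A_{(i,a)}=\{i\}$ for $(i,a)\in[n]\times[m]$. Each word $\sigma\in[m]^n$ gives a cover $S_\sigma=\{(i,\sigma_i):i\in[n]\}$, and $U(S_\sigma\cap S_{\sigma'})$ is the Hamming distance between $\sigma$ and $\sigma'$.

At most $2^nm^{n/4}\le m^{n/2}$ words lie at distance below $n/4$ from a given word. The greedy Gilbert–Varshamov argument therefore yields at least $m^{n/2}$ words at pairwise distance at least $n/4=2\xi n$. Lemma 10(i) completes the proof. ∎

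**Lemma 12.** *Take an instance of Gap-3SAT on $\nu$ variables and an integer $2\le h\le\nu$ with $m:=2^h\ge2Dh$. Let $n=\lceil\nu/h\rceil$ and $\xi=\epsilon_0/(8D)$. In time polynomial in $\nu$, $m$ and the bit length of $R$, one can construct an instance of Lemma 10 and errors $c_i\in\{0,\lceil G\rceil\}$ with the following properties.*

*(i) If the formula is satisfiable, some $S\subseteq[nm]$ has $|S|=n$, $U(S)=0$ and $c(S)=0$.*

*(ii) Otherwise, $g(S)-c(S)\le\tau_0n$ for all $S\subseteq V$ with $|S|\le n$.*

*Proof.* Add dummy variables until there are $nh\le2\nu$ variables, and split them into $n$ blocks of size $h$. Let $E$ consist of the clauses and of $Dh$ private elements for each block. For each block and each of its $m$ assignments, form the subset that contains the private elements of the block and the clauses that the assignment satisfies.

With $H=2Dh$, the hypotheses of Lemma 10 hold. Indeed, there are at most $Dnh$ clauses, a block meets at most $Dh$ clauses, and a clause meets at most three blocks. Set $c_i=0$ on the set samples and $c_i=\lceil G\rceil$ elsewhere. A satisfying assignment selects one subset per block and covers $E$, which proves (i).

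For (ii), first take $S\subseteq[nm]$ with $|S|\le n$, and suppose that it has no subset from exactly $\omega$ blocks. Keep one subset from each other block, which discards at most $\omega$ subsets. The kept subsets form a partial assignment, so they miss at least $\epsilon_0\nu$ clauses. The discarded subsets cover at most $\omega Dh$ clauses, while $\omega Dh$ private elements are uncovered. Hence
$$U(S)\ge\epsilon_0\nu\ge\epsilon_0nh/2=2\xi nH.$$
Lemma 10(i) with $S'=S$ gives $g(S)\le\tau_0n$. For a general $S\subseteq V$ with $|S|\le n$, Fact 7(c) then gives $g(S)-c(S)\le g(S\cap[nm])\le\tau_0n$. ∎
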